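# The Diagonal Gradient Scheme on Restricted Domains: Essentially Smooth Functions and a Logarithmic Threshold for the Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the gradient method coupled with exterior penalization for convex functions that are differentiable only on a convex domain and may remain finite at its boundary. The step sizes follow Armijo's rule and drive the penalization parameter. For essentially smooth data in a Hilbert space, with gradients continuous inside the domain, we prove weak convergence to a solution, provided one exists and the penalization gap satisfies an integrability condition. No Lipschitz condition is needed, not even a local one. In particular, Armijo's gradient method minimizes every such function that is bounded from below. For the Boltzmann–Shannon entropy on a finite measure space, with a support constraint and finitely many bounded moment functions, a safeguarded version converges in $L^1$ whenever the constraints are consistent. By contrast, parameters $\beta_n\uparrow\infty$ fixed in advance allow subsequential convergence for all these entropy problems and starting points if and only if $\liminf\beta_n/\ln n=0$. Otherwise, there is an instance on which every choice of step sizes fails.

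**Keywords** Convex optimization · Exterior penalization · Essentially smooth functions · Armijo rule · Maximum entropy

## 1 Introduction

We deal with the minimization of a convex function $\Phi$ over the minimizers of a convex function $\Psi$ by means of the *diagonal gradient scheme*
$$x^{n+1}=x^n-\lambda_n\nabla(\Phi+\beta_n\Psi)(x^n).$$
Peypouquet [1] proved its weak convergence for everywhere defined functions with Lipschitz-continuous gradients and suitable parameters. He proposed the case of a restricted domain for future research, suggested that it might require a finer choice of step sizes, and named the Boltzmann–Shannon entropy as an application [1, Sects. 3.3 and 4.6].

The difficulty is that a function like the entropy is finite at the boundary of its domain, while its gradient blows up there. Descent does not keep the iterates away from the boundary. The steps might therefore become summable and leave the sequence stuck at a nonoptimal point.

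Our main result, Theorem 2.1, excludes this when the growth of $\beta_n$ is tied to the accepted Armijo steps. It covers essentially smooth functions with continuous gradients and, with a safeguard, a class of entropies on $L^2$. It gives weak convergence if a solution exists and a condition of Attouch–Czarnecki type holds. The solution may lie on the boundary and need not have a Lagrange multiplier. The key fact is geometric: if the domain has nonempty interior, a gradient sequence with summable step sizes and finite length can only end at a point where the function has a subgradient.

We also show that tuning the step sizes alone cannot succeed. For the entropy with a single mass constraint and the choice $\beta_n=n$ used in [1], we give an affine starting signal from which *every* sequence of step sizes fails. We then determine exactly how slowly prescribed nondecreasing parameters must grow to avoid this.

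The continuous dynamics and its implicit discretization apply to lower-semicontinuous convex functions [2–4]. For explicit diagonal methods, Solodov [5] and Latafat et al. [6] use backtracking with locally Lipschitz gradients in finite dimension. Boţ et al. [7] obtain rates in Hilbert spaces with globally Lipschitz gradients.

To our knowledge, our result is new even without penalization. Convergence under line searches is known for everywhere differentiable convex functions in finite dimension [8, 9], and in Hilbert spaces under uniform continuity conditions on the gradient [10, 11]. Restricted domains are treated in [11, 12] when the initial sublevel set stays away from the boundary. Bregman methods [13] deal with the boundary by changing the iteration. For related descent methods, failure by convergence to a point with infinite gradient does occur [14].

Section 2 presents the algorithm and proves its convergence. Section 3 discusses the hypotheses and adds nonsmooth terms in finite dimension. Section 4 is devoted to maximum entropy reconstruction.

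## 2 The Algorithm and Its Convergence Analysis

### 2.1 Setting, Hypotheses and Main Result

Let $H$ be a real Hilbert space and let $\Phi,\Psi:H\to\mathbf R\cup\{+\infty\}$ be proper, lower-semicontinuous and convex, with $\Psi\ge0$. Set
$$C:=\{x:\Psi(x)=0\},\qquad \vartheta:=\inf_C\Phi,\qquad \mathcal S:=\operatorname{argmin}_C\Phi .$$
Following [4], we measure the quality of the penalization by the *gap*
$$\omega(\beta):=\vartheta-\inf_H\Big(\Phi+\frac\beta2\Psi\Big). \tag{1}$$
Fix $\beta_1\geq1$. Our standing assumption is:

**H₀:** The set $C$ meets $\operatorname{dom}\Phi$, and $\Phi+\frac{\beta_1}2\Psi$ is bounded from below.

Then $\omega$ is finite, nonnegative and nonincreasing on $[\beta_1,\infty)$.

For a convex set $Q$, let $T_Q(x)$ be the closure of the cone $\mathbf R_+(Q-x)$. We work under either of two hypotheses.

**H_S:** The set $D:=\operatorname{int}(\operatorname{dom}\Phi\cap\operatorname{dom}\Psi)$ is nonempty, and $\Phi,\Psi$ are continuously differentiable on $D$. For every $\beta\ge\beta_1$ and every boundary point $x$ of $D$,
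$$\partial(\Phi+\beta\Psi)(x)\cap T_D(x)=\emptyset .$$

We call a proper lower-semicontinuous convex function *essentially smooth* if it is continuously differentiable on the nonempty interior of its domain and has no subgradient elsewhere. In finite dimension, this means exactly that its subdifferential is at most single-valued [15, Theorem 26.1 and Corollary 25.5.1]. By the sum rule, **H_S** holds whenever $\Phi$ and $\Psi$ are essentially smooth and $D\neq\emptyset$.

The second hypothesis covers entropies, whose domains typically have empty interior.

**H_E:** $H=L^2(X,\mu)$ with $\mu(X)<\infty$, and
$$\Phi(x)=\int h(x)\,d\mu,\qquad \Psi(x)=\frac12\int wx^2\,d\mu+\psi(Ax),\qquad Ax=\Big(\int a_jx\,d\mu\Big)_{j=1}^J .$$
Here $w,a_j\in L^\infty$, $w\ge0$, and $\psi\ge0$ is convex with Lipschitz-continuous gradient. The function $h$ is convex, lower-semicontinuous, equal to $+\infty$ on $(-\infty,0)$ and differentiable on $(0,\infty)$. Moreover, $h'(0^+)=-\infty$, and $h'$ has a finite Lipschitz constant $L(\delta)$ on $[\delta,\infty)$ for each $\delta>0$.

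Under **H_E** we set $D:=\{x\in H:\operatorname{ess\,inf}x>0\}$. For $x\in D$, we write $\nabla\Phi(x):=h'(x)$, which is a subgradient of $\Phi$ at $x$.

Choose $\sigma,\theta\in(0,1)$, $K\in(0,\sigma/12]$, $\alpha\in[0,1]$ and $x^1\in D$. Given $x^n$ and $\beta_n$, write $\Omega_n:=\Phi+\beta_n\Psi$ and $g^n:=\nabla\Omega_n(x^n)$. Let $\lambda_n$ be the first $\lambda$ in the list $1,\theta,\theta^2,\dots$ for which $y=x^n-\lambda g^n$ is admissible and
$$\Omega_n(y)\le\Omega_n(x^n)-\sigma\lambda\|g^n\|^2. \tag{2}$$
Under **H_S**, *admissible* means $y\in D$. Under **H_E**, it means $y\ge x^n/2$ almost everywhere, as in the fraction-to-the-boundary rule of interior point methods. The algorithm is
$$\text{(DGS)}\qquad
\begin{cases}x^{n+1}=x^n-\lambda_ng^n,\\ \beta_{n+1}=\beta_n+Kt_n\beta_n^{1-\alpha},\end{cases}
\qquad
t_n:=\begin{cases}1&\text{if }\|g^n\|\le\beta_n^{-2},\\ \lambda_n&\text{otherwise.}\end{cases}$$
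Thus the penalization advances in proportion to the accepted step, unless the current point is almost stationary. For $\alpha=0$, this is essentially the growth bound on $\beta_n$ assumed in [1], turned into an update rule.

**Theorem 2.1** *Assume* **H₀** *and either* **H_S** *or* **H_E**. *Then* (DGS) *is well defined and $\beta_n\to\infty$. Moreover:*

(i) *If $\alpha>0$ and $\omega(\beta)\to0$ as $\beta\to\infty$, then $\Phi(x^n)\to\vartheta$ and $\beta_n\Psi(x^n)\to0$.*

(ii) *If $\mathcal S\ne\emptyset$ and $\int_{\beta_1}^\infty\omega(\beta)\beta^{\alpha-1}d\beta<\infty$, then $(x^n)$ converges weakly to a point of $\mathcal S$, and*
$$|\Phi(x^n)-\vartheta|+\beta_n\Psi(x^n)=o(\beta_n^{-\alpha}).$$

*In both cases, if $\Phi$ is strongly convex, then $(x^n)$ converges strongly to the unique solution.*

For $\Psi=0$, the gap vanishes and the iterates do not depend on $\beta_n$. This gives a statement about the classical gradient method.

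**Corollary 2.1** *Let $f$ be essentially smooth and bounded from below. Start the gradient method in $\operatorname{int}\operatorname{dom}f$ and use Armijo backtracking, rejecting trial points outside this set. Then $f(x^n)\to\inf f$. If $f$ has minimizers, $(x^n)$ converges weakly to one of them.*

### 2.2 Energy Estimates

Under **H_S**, the line search terminates because $D$ is open and $\Omega_n$ is differentiable there. Under **H_E**, termination is shown in Lemma 2.3, whose proof is independent of this subsection.

Convexity and (2) give
$$\Omega_n(y)\ge\Omega_n(x^{n+1})+\langle g^n,y-x^n\rangle+\sigma\lambda_n\|g^n\|^2\qquad\text{for all }y\in H. \tag{3}$$
No other property of $g^n$ is used in this subsection. Define
$$d_n:=\Omega_n(x^n)-\Omega_n(x^{n+1}),\qquad P_n:=\Omega_n(x^n)-\vartheta+\omega(\beta_n),\qquad \varepsilon_n:=(t_n-\lambda_n)\|g^n\| .$$
Taking $y=x^n$ in (3) yields $d_n\ge\sigma\lambda_n\|g^n\|^2$. By (1), every $x$ satisfies $\frac{\beta_n}2\Psi(x)\le\Omega_n(x)-\vartheta+\omega(\beta_n)$. Hence $P_n\ge0$ and
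$$\beta_n\max\{\Psi(x^n),\Psi(x^{n+1})\}\le2P_n,\qquad |\Phi(x^n)-\vartheta|\le P_n+\omega(\beta_n). \tag{4}$$

For every nonnegative nonincreasing function $\varphi$ on $[\beta_1,\infty)$, we have
$$\sum_{k<n}t_k\varphi(\beta_k)\le\varphi(\beta_1)+\frac2K\int_{\beta_1}^{\beta_n}\varphi(\beta)\beta^{\alpha-1}d\beta. \tag{5}$$
Indeed, since $t_k\le1$, replacing $\varphi(\beta_k)$ by $\varphi(\beta_{k+1})$ lowers the sum by at most $\varphi(\beta_1)$. It remains to note that $Kt_k=(\beta_{k+1}-\beta_k)\beta_k^{\alpha-1}$, and that $\beta_k^{\alpha-1}\le2\beta^{\alpha-1}$ on $[\beta_k,\beta_{k+1}]\subset[\beta_k,2\beta_k]$.

Since $\varepsilon_n\le t_n\beta_n^{-2}$, inequality (5) shows that $\sum\varepsilon_n<\infty$.

**Lemma 2.1** *Let $z\in C\cap\operatorname{dom}\Phi$. For each $n\geq1$,*
$$P_{n+1}\le(1+2Kt_n\beta_n^{-\alpha})P_n-d_n, \tag{6}$$
$$\beta_{n+1}^\alpha P_{n+1}\le\beta_n^\alpha P_n+4Kt_nP_n-d_n, \tag{7}$$
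$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-2t_n[\Omega_n(x^n)-\Phi(z)]+2\varepsilon_n\|x^n-z\|+\frac3\sigma d_n. \tag{8}$$

*Proof* As $\omega$ is nonincreasing,
$$P_{n+1}\le P_n-d_n+(\beta_{n+1}-\beta_n)\Psi(x^{n+1}),$$
and (6) follows from (4). Next,
$$1\le\beta_{n+1}^\alpha=\beta_n^\alpha(1+Kt_n\beta_n^{-\alpha})^\alpha\le\beta_n^\alpha+Kt_n .$$
Multiplying (6) by $\beta_{n+1}^\alpha$ and using $3K+2K^2\le4K$ gives (7).

For (8), expand
$$\|x^{n+1}-z\|^2-\|x^n-z\|^2=-2t_n\langle g^n,x^n-z\rangle+2(t_n-\lambda_n)\langle g^n,x^n-z\rangle+\lambda_n^2\|g^n\|^2 .$$
By (3), $\langle g^n,x^n-z\rangle\ge\Omega_n(x^n)-d_n-\Phi(z)$. The second term is at most $2\varepsilon_n\|x^n-z\|$, and the third is at most $d_n/\sigma$. Finally, $2t_n+1/\sigma\le3/\sigma$. □

We use an energy modelled on those of [1, 7]:
$$\xi_n:=\beta_n^\alpha P_n+4K\big(1+\|x^n-z\|^2\big).$$
Write $\omega_z:=\omega+\Phi(z)-\vartheta\geq0$.

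**Corollary 2.2** *For each $z\in C\cap\operatorname{dom}\Phi$ and $n\ge1$,*
$$\xi_{n+1}+4Kt_nP_n\le(1+\varepsilon_n)\xi_n+t_n\omega_z(\beta_n). \tag{9}$$

*Proof* Add (7) to $4K$ times (8), and substitute $\Omega_n(x^n)-\Phi(z)=P_n-\omega_z(\beta_n)$. Then use $12K\le\sigma<1$ and $2\|x^n-z\|\le1+\|x^n-z\|^2$. □

### 2.3 Behavior at the Boundary

These estimates yield convergence only if $\sum t_n=\infty$. The next lemma is the main step towards this.

If gradients blow up along a sequence approaching the boundary, their normalized averages become outward normals. But these averages are multiples of $x^k-x^\infty$, so they also point into the domain. An interior ball prevents them from vanishing in the weak limit, which gives a contradiction. The use of such a ball to estimate subgradients is classical [16].

**Lemma 2.2** *Let $f$ be proper, lower-semicontinuous and convex, and assume $\operatorname{dom}f$ has nonempty interior relative to its closed affine hull. Let $x^{n+1}=x^n-\lambda_ng^n$ be a sequence in $\operatorname{dom}f$ with $\lambda_n>0$ and $\sum\lambda_n(1+\|g^n\|)<\infty$. Denote its strong limit by $x^\infty$. Suppose there are real numbers $c_n$ with $\liminf c_n\ge f(x^\infty)$ and*
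$$f(y)\ge c_n+\langle g^n,y-x^n\rangle\qquad\text{for all }y\in H,\ n\ge1. \tag{10}$$
*Then $\partial f(x^\infty)\cap T_{\operatorname{dom}f}(x^\infty)\ne\emptyset$.*

*Proof* The restriction of $f$ to the closed affine hull of its domain is continuous at interior points of the domain. Hence $f$ is bounded from above on a closed relative ball, with center $z$ and radius $2r>0$. Each $g^n$ is parallel to the affine hull, and $(c_n)$ is bounded from below.

Take $y=z+2rg^n/\|g^n\|$ in (10), or $y=z$ if $g^n=0$. For some constant $M$, this gives
$$2r\|g^n\|\le M+\langle g^n,x^n-z\rangle .$$
As soon as $\|x^n-x^\infty\|\le r$, it follows that $r\|g^n\|\le M+\langle g^n,x^\infty-z\rangle$.

Put
$$\tau_k:=\sum_{n\ge k}\lambda_n,\qquad \ell_k:=\sum_{n\ge k}\lambda_n\|g^n\|,$$
and note that $\sum_{n\ge k}\lambda_ng^n=x^k-x^\infty$. Summing with weights $\lambda_n$, we obtain, for large $k$,
$$r\ell_k\le M\tau_k+\langle x^k-x^\infty,x^\infty-z\rangle. \tag{11}$$
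Now fix $y\in\operatorname{dom}f$ and a real number $c<f(x^\infty)$. For large $k$ and $n\ge k$, we have $c_n\ge c$ and $\|x^n-x^\infty\|\le\ell_k$. Summing (10) with the same weights gives
$$\langle x^k-x^\infty,y-x^\infty\rangle\le\tau_k(f(y)-c)+\ell_k^2. \tag{12}$$

The vectors $u^k:=(x^k-x^\infty)/(\tau_k+\ell_k)$ have norm at most $1$ and lie in the closed convex cone $T_{\operatorname{dom}f}(x^\infty)$. Along a subsequence, $u^k$ converges weakly to some $u$ in this cone, and $\tau_k/(\tau_k+\ell_k)\to a\in[0,1]$. Divide (11) and (12) by $\tau_k+\ell_k$ and pass to the limit:
$$r(1-a)\le Ma+\langle u,x^\infty-z\rangle,\qquad \langle u,y-x^\infty\rangle\le a(f(y)-c).$$
The second inequality holds for all $y\in\operatorname{dom}f$ and all $c<f(x^\infty)$.

Suppose $a=0$. Choosing $y=x^k$ gives $\langle u,u^k\rangle\le0$ for every $k$, so $u=0$. The first inequality then reads $r\le0$, which is false. Thus $a>0$. Letting $c\uparrow f(x^\infty)$ shows that $f(x^\infty)$ is finite and $u/a\in\partial f(x^\infty)$. □

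For entropies, a pointwise comparison replaces the interior ball. Set
$$B_n:=\max_{k\le n}\beta_k\sqrt{\Psi(x^k)}.$$

**Lemma 2.3** *Assume* **H_E**, *and use the above line search with any nondecreasing sequence $\beta_n\ge1$. Every line search terminates. Moreover, there are constants $c_0\geq1$ and $c>0$, independent of $n$, such that*
$$\lambda_n\ge\frac{c}{\beta_n+B_n/\delta+L(\delta/4)} \tag{13}$$
*whenever*
$$0<\delta\le\min\Big\{\operatorname{ess\,inf}x^1,\frac1{c_0\beta_n}\Big\}\qquad\text{and}\qquad h'(\delta)\le-1-c_0B_n .$$

*Proof* Let $L_\psi$ and $L_\Psi$ be Lipschitz constants of $\nabla\psi$ and $\nabla\Psi$. Since $\psi\geq0$, we have $|\nabla\psi|^2\le2L_\psi\psi$. Hence there is $c_0\ge1$ such that, for all $x\in D$,
$$\nabla\Psi(x)=wx+\sum_j\partial_j\psi(Ax)\,a_j\le c_0\big(x+\sqrt{\Psi(x)}\big)\quad\text{a.e.}$$
The assumptions on $h$ also provide $c_1>0$ with $h'(u)\le c_1u$ for all $u>0$.

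Suppose $x^1,\dots,x^n$ have been constructed. A number $\delta$ as in the statement exists because $h'(0^+)=-\infty$. Let $k<n$. Where $x^k\le\delta$, we have
$$g^k\le h'(\delta)+c_0\beta_n\delta+c_0B_n\le0,$$
so $x^{k+1}\ge x^k$. Elsewhere, $x^{k+1}\ge x^k/2>\delta/2$. By induction, $x^n\ge\delta/2$. Therefore
$$g^n\le Nx^n,\qquad\text{where } N:=c_1+c_0\beta_n+2c_0B_n/\delta .$$
For $\lambda\le1/(2N)$, the trial point is admissible, and hence at least $\delta/4$. The descent lemma, applied pointwise to $h$ and globally to $\Psi$, then gives (2) provided that
$$\lambda\big(L(\delta/4)+\beta_nL_\Psi\big)\le2(1-\sigma).$$
So the search terminates, and $\lambda_n$ is either $1$ or at least $\theta$ times the smaller of these two thresholds. This proves (13). □

**Proposition 2.1** *Under* **H₀** *and either* **H_S** *or* **H_E**, *we have $\sum t_n=\infty$ and $\beta_n\to\infty$.*

*Proof* Since $\beta_{n+1}-\beta_n\ge Kt_n$, only the first claim needs proof. Suppose $\sum t_n<\infty$. Since $\beta_{n+1}\le(1+Kt_n)\beta_n$, the parameters increase to a finite limit $\beta$. By (6), $(P_n)$ is bounded and $\sum d_n<\infty$. Also, $\lambda_n\le t_n\to0$. Thus $t_n\neq1$ for large $n$, and so
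$$\|g^n\|>\beta^{-2}\qquad\text{for large }n. \tag{14}$$

Under **H_E**, the sequence $(B_n)$ is bounded by (4). A single $\delta$ then serves for all $n$ in Lemma 2.3, and (13) contradicts $\lambda_n\to0$.

Assume **H_S**. From $\sum\lambda_n<\infty$ and $\sigma\lambda_n\|g^n\|^2\le d_n$, we get $\sum\lambda_n\|g^n\|<\infty$. Hence $x^n$ converges strongly to some $x^\infty\in\overline D$.

Set $f=\Phi+\beta\Psi$ and $c_n=\Omega_n(x^{n+1})$. Inequality (10) follows from (3), because $f\ge\Omega_n$. For each fixed $m$,
$$\liminf_n c_n\ge\liminf_n\Omega_m(x^{n+1})\ge\Omega_m(x^\infty),$$
and the last quantity increases to $f(x^\infty)$ as $m\to\infty$. So Lemma 2.2 applies. Since $D$ and $\operatorname{dom}f$ have the same closure, **H_S** forces $x^\infty\in D$.

For large $n$, the point $y^n:=x^n-(\lambda_n/\theta)g^n$ was rejected. It tends to $x^\infty$, so it eventually lies in $D$ and must violate (2). By convexity, this implies $\langle\nabla\Omega_n(y^n),g^n\rangle<\sigma\|g^n\|^2$. Consequently,
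$$(1-\sigma)\|g^n\|\le\|\nabla\Omega_n(y^n)-\nabla\Omega_n(x^n)\|.$$
The right-hand side tends to $0$, because $(\beta_n)$ is bounded and both gradients are continuous at $x^\infty$. This contradicts (14). □

### 2.4 Convergence

*Proof of Theorem 2.1* Let $M:=\prod_n(1+\varepsilon_n)$, which is finite and independent of $z$. Iterating (9) and using (5), we obtain
$$\beta_n^\alpha P_n\le\xi_n\le M\Big[\xi_1+\omega_z(\beta_1)+\frac2K\int_{\beta_1}^{\beta_n}\omega_z(\beta)\beta^{\alpha-1}d\beta\Big] \tag{15}$$
for every $z\in C\cap\operatorname{dom}\Phi$.

(i) Divide (15) by $\beta_n^\alpha$, which tends to $\infty$ by Proposition 2.1. Since $\omega\to0$,
$$\limsup_nP_n\le\frac{2M}{K\alpha}\big(\Phi(z)-\vartheta\big).$$
Taking the infimum over $z$ gives $P_n\to0$, and (4) concludes.

(ii) Take any $z\in\mathcal S$, so that $\omega_z=\omega$. By (15), $(\xi_n)$ is bounded. By (9) and (5), the quantity $\xi_{n+1}-\xi_n+4Kt_nP_n$ is then bounded above by a summable sequence. Hence $(\xi_n)$ converges and $\sum t_nP_n<\infty$. By (7), $(\beta_n^\alpha P_n)$ converges too.

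Since $\beta_{n+1}/\beta_n=1+Kt_n\beta_n^{-\alpha}$ and $\beta_n\to\infty$, we have $\sum t_n\beta_n^{-\alpha}=\infty$. The limit of $\beta_n^\alpha P_n$ must therefore be $0$. Also,
$$\beta^\alpha\omega(\beta)\le2\int_{\beta/2}^\beta\omega(b)b^{\alpha-1}db\longrightarrow0 .$$
The stated estimate now follows from (4). By weak lower-semicontinuity, every weak cluster point of $(x^n)$ lies in $\mathcal S$. Since $(\xi_n)$ and $(\beta_n^\alpha P_n)$ converge, so does $\|x^n-z\|$, for every $z\in\mathcal S$. Opial's Lemma [17] gives weak convergence.

Finally, let $\Phi$ be strongly convex with modulus $\kappa$, so that $\mathcal S=\{\bar x\}$. Evaluating $\Omega_n\ge\vartheta-\omega(\beta_n)$ at $(x^n+\bar x)/2$ yields
$$\frac\kappa4\|x^n-\bar x\|^2\le P_n+\omega(\beta_n),$$
which tends to $0$ in both cases. □

## 3 Implementation Issues

### 3.1 On the Hypotheses

*The gap.* If $\Phi$ has bounded sublevel sets, then $\omega(\beta)\to0$. Indeed, approximate minimizers in (1) are bounded, and their weak cluster points as $\beta\to\infty$ lie in $C$. Part (i) of Theorem 2.1 then needs no further assumption.

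With $\alpha=0$, the integral in part (ii) is finite as soon as $\omega$ decays like some power of $\beta$, and the exponent need not be known. This is the case if $\vartheta-\Phi\le c\Psi^\gamma$ for some $\gamma\in(0,1)$, since then $\omega(\beta)=O(\beta^{-\gamma/(1-\gamma)})$.

If $\bar x\in\mathcal S$ has a multiplier $\bar p\in N_C(\bar x)\cap(-\partial\Phi(\bar x))$, then
$$\omega(\beta)\le\frac\beta2\Big[\Psi^*\Big(\frac{2\bar p}\beta\Big)-\sigma_C\Big(\frac{2\bar p}\beta\Big)\Big],$$
where $\sigma_C$ is the support function of $C$. The bracket is the one in the Attouch–Czarnecki condition used in [1].

*The speed.* Assume **H_S** and the hypotheses of part (ii). Suppose the gradients are Lipschitz-continuous on $H$, or $(x^n)$ converges strongly to a point of $D$ near which they are Lipschitz-continuous. The descent lemma gives $\lambda_n\ge c/\beta_n$, whence
$$\beta_{n+1}^{1+\alpha}-\beta_n^{1+\alpha}\ge Kt_n\beta_n\ge cK.$$
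Therefore $\Psi(x^n)=o(1/n)$ and $|\Phi(x^n)-\vartheta|=o(n^{-\alpha/(1+\alpha)})$. These are the rates obtained in [7] for the nonaccelerated method with prescribed parameters.

*The domain.* The boundary condition in **H_S** cannot be dropped. For a nonzero linear function on a disc, the iterates stay on one chord, which in general does not end at the minimizer.

Nor can the interior be dropped without other structure. In $L^2(0,1)$, let $f(x)=\frac12\int|x'|^2-\int\varphi x$, with domain $H^1_0(0,1)$. Take $\varphi\ge0$ smooth, nonzero and supported in $[1/3,2/3]$. The subdifferential is at most single-valued, given by $-x''-\varphi$. From $x^1=0$, all iterates vanish outside $[1/3,2/3]$, whatever the step sizes. The minimizer, however, is positive on $(0,1)$.

### 3.2 Nonsmooth Terms

Let $H$ be finite-dimensional, $\Phi=\Phi_0+\Phi_1$ and $\Psi=\Psi_0+\Psi_1$. Assume $\Phi_0,\Psi_0$ are essentially smooth and $\Phi_1,\Psi_1$ are proper, lower-semicontinuous and convex. Put
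$$U:=\operatorname{int}\operatorname{dom}\Phi_0\cap\operatorname{int}\operatorname{dom}\Psi_0,\qquad F_n:=\Phi_0+\beta_n\Psi_0,\qquad G_n:=\Phi_1+\beta_n\Psi_1 .$$
Start from $x^1\in U\cap\operatorname{dom}\Phi_1\cap\operatorname{dom}\Psi_1$. Use the trial points
$$y_n(\lambda):=\operatorname{prox}_{\lambda G_n}\big(x^n-\lambda\nabla F_n(x^n)\big),$$
and accept $y=y_n(\lambda)$ if $y\in U$ and
$$F_n(y)\le F_n(x^n)+\langle\nabla F_n(x^n),y-x^n\rangle+\frac{1-\sigma}\lambda\|y-x^n\|^2. \tag{16}$$
Set $x^{n+1}=y_n(\lambda_n)$ and $g^n=(x^n-x^{n+1})/\lambda_n$, and update $\beta_n$ as in (DGS).

**Proposition 3.1** *Under* **H₀**, *the conclusions of Theorem 2.1 hold for this algorithm.*

*Proof* We use two standard facts (see [10, 11]). The function $\lambda\mapsto\|y_n(\lambda)-x^n\|$ is nondecreasing and tends to $0$ with $\lambda$. Its quotient by $\lambda$ is nonincreasing.

If $y=y_n(\lambda)\in U$ violates (16), convexity gives
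$$(1-\sigma)\frac{\|y-x^n\|}\lambda\le\|\nabla F_n(y)-\nabla F_n(x^n)\|. \tag{17}$$
If $y_n(1)=x^n$, the first trial is accepted. Otherwise, as $\lambda\to0$, the left-hand side stays away from $0$ and the right-hand side tends to $0$. So the search terminates.

Add the subgradient inequalities for $\nabla F_n(x^n)\in\partial F_n(x^n)$ and $g^n-\nabla F_n(x^n)\in\partial G_n(x^{n+1})$, and use (16). This gives (3), so Sects. 2.2 and 2.4 apply once we know that $\sum t_n=\infty$.

Suppose the sum is finite. As in Proposition 2.1, we have (14), $\beta_n\uparrow\beta<\infty$ and $x^n\to x^\infty$. The interiority assumption of Lemma 2.2 is automatic in finite dimension, so $\partial(\Phi+\beta\Psi)(x^\infty)\neq\emptyset$. Since $\Phi_0$ and $\Psi_0$ are continuous at $x^1$, the sum rule shows that both have subgradients at $x^\infty$. Hence $x^\infty\in U$.

For large $n$, the point $y^n:=y_n(\lambda_n/\theta)$ was rejected, and
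$$\|x^{n+1}-x^n\|\le\|y^n-x^n\|\le\theta^{-1}\|x^{n+1}-x^n\| .$$
Thus $y^n\to x^\infty$, and (17) gives $(1-\sigma)\theta\|g^n\|\to0$. This contradicts (14). □

## 4 Example: Maximum Entropy Reconstruction

Assume **H_E** with the Boltzmann–Shannon integrand
$$h(u)=u\ln u-u+1\ge0,\qquad h(0)=1 .$$
The signal reconstruction penalty of [1, Sect. 4.6] has the required form: $w$ is the characteristic function of the complement of the prescribed support, and $A$ collects finitely many Fourier coefficients.

The same formulas define $\Phi$ and $\Psi$ on $L^1$, where they are convex and lower-semicontinuous by Fatou's Lemma. Call $x\in L^1$ *feasible* if $x\ge0$ and $\Psi(x)=0$. The problem is *consistent* if a feasible function exists.

Here $L(\delta)=1/\delta$. Taking the largest $\delta$ allowed in Lemma 2.3, we obtain constants $c,c'>0$ with
$$\lambda_n\ge c\,\beta_n^{-1}e^{-c'B_n}. \tag{18}$$

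### 4.1 Convergence and Rate

The following lemma uses standard arguments from entropy optimization [18, 19].

**Lemma 4.1** *For a consistent problem,* **H₀** *holds and $\omega(\beta)\to0$. There is a unique feasible $\bar x\in L^1$ minimizing $\Phi$, and $\Phi(\bar x)=\vartheta$. For $x\in D$ and $\beta\ge\beta_1$,*
$$\|x-\bar x\|_1^2\le4\|x+\bar x\|_1\big[\Phi(x)+\beta\Psi(x)-\vartheta+2\omega(\beta)\big]. \tag{19}$$

*Proof* We first approximate a feasible $y\in L^1$ by bounded feasible functions. Let $X_k:=\{1/k\le y\le k\}$ and $y_k:=y\mathbf 1_{X_k}$. The subspaces
$$V_k:=\{Au:\ u\in L^\infty,\ u=0\text{ outside }X_k\}\subset\mathbf R^J$$
increase, so they are constant from some index $k_0$ on. Since $Ay_k\to Ay$, we have $Ay\in V_{k_0}$. Hence there are functions $u_k$, vanishing outside $X_{k_0}$, with $Au_k=Ay-Ay_k$ and $\|u_k\|_\infty\to0$.

For large $k$, the function $z_k:=y_k+u_k$ is bounded and feasible, and $z_k\to y$ in $L^1$. If $\Phi(y)<\infty$, dominated convergence gives $\Phi(z_k)\to\Phi(y)$. Thus **H₀** holds, and $\vartheta$ is also the optimal value in $L^1$.

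Next, take minimizers in (1) up to an error $1/\beta$, and let $\beta\to\infty$. Their entropies are bounded, so they are uniformly integrable. A subsequence therefore converges weakly in $L^1$ to some $\bar x$. By weak lower-semicontinuity, $\bar x$ is feasible and $\Phi(\bar x)\le\vartheta-\lim\omega$. Hence $\omega\to0$ and $\bar x$ is optimal. It is unique by strict convexity.

Finally, since $h''(u)=1/u$,
$$\frac{h(a)+h(b)}2-h\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{8(a+b)}\qquad(a>0,\ b\geq0).$$
Let $z$ be bounded and feasible. Evaluate $\Phi+\beta\Psi\ge\vartheta-\omega(\beta)$ at $(x+z)/2$ and use the Cauchy–Schwarz inequality:
$$\frac{\|x-z\|_1^2}{8\|x+z\|_1}\le\frac{\Phi(x)+\beta\Psi(x)+\Phi(z)}2-\vartheta+\omega(\beta).$$
Approximating $\bar x$ as above gives (19). □

**Theorem 4.1** *Consider a consistent problem and any $x^1\in D$.*

(i) *If $\alpha>0$, then* (DGS) *converges to $\bar x$ in $L^1$, and $\Phi(x^n)\to\Phi(\bar x)$.*

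(ii) *If $\alpha=1$, $\bar x\in L^2$ and $\omega(\beta)=O(1/\beta)$, then, for every $\eta>0$,*
$$|\Phi(x^n)-\Phi(\bar x)|+\|x^n-\bar x\|_1^2=O(n^{-1/2+\eta}),\qquad\Psi(x^n)=O(n^{-1+\eta}).$$

*Proof* Since $u\le h(u)+2$, a bound on $\Phi(x^n)$ gives a bound on $\|x^n\|_1$. Part (i) thus follows from Theorem 2.1(i) and (19).

For (ii), inequality (15) with $z=\bar x$ gives $\beta_nP_n=O(1+\ln\beta_n)$. By (4), $B_n^2=O(1+\ln\beta_n)$. Hence (18) yields $\lambda_n\ge c_\eta\beta_n^{-1-\eta}$ for every $\eta>0$, with some $c_\eta>0$. It follows that
$$\beta_{n+1}^{2+\eta}-\beta_n^{2+\eta}\ge K\lambda_n\beta_n^{1+\eta}\ge Kc_\eta .$$
So $\beta_n$ grows at least like $n^{1/(2+\eta)}$. As $\eta$ is arbitrary, the estimates follow from (4) and (19). □

Part (i) needs no constraint qualification. Part (ii) applies when $w=0$, $\psi=\frac12\operatorname{dist}(\cdot,Q)^2$ for a closed convex set $Q$, and there is a multiplier $p\in N_Q(A\bar x)$ with $\bar x=\exp(-A^*p)$. Indeed, in that case $\Phi(x)\ge\vartheta-|p|\operatorname{dist}(Ax,Q)$, so $\omega(\beta)\le|p|^2/\beta$.

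### 4.2 Prescribed Penalization Parameters

We now fix $(\beta_n)$ in advance, as in [1]. Consider the elementary problem on $X=[0,1]$ given by
$$\Psi(x)=\frac12\Big(\int_0^1x-\frac12\Big)^2,\qquad x^1(s)=1+2Rs,\quad R\ge16. \tag{20}$$
Its solution is $\bar x\equiv1/2$, and Theorem 4.1(ii) applies to it.

**Theorem 4.2** *Let $1\le\beta_1\le\beta_2\le\cdots$ tend to $\infty$, and let $x^{n+1}=x^n-\lambda_n\nabla\Omega_n(x^n)$.*

(i) *Suppose $\liminf\beta_n/\ln n=0$. For every consistent Boltzmann–Shannon problem and every $x^1\in D$, the line search of Sect. 2.1 gives $\liminf\|x^n-\bar x\|_1=0$.*

(ii) *Suppose $\liminf\beta_n/\ln n>0$, and take $R$ large enough in* (20). *For all positive step sizes that keep the iterates in $D$,*
$$\int_0^1x^n\ge R-7\qquad\text{for every }n. \tag{21}$$
*In particular, no weak cluster point is feasible. For $\beta_n=n$, one may take $R=16$.*

(iii) *However slowly $\beta_n$ grows, there is another integrand $h\geq0$ satisfying* **H_E** *for which* (21) *holds with $R=16$, for all such step sizes.*

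*Proof* (i) Set $e_n:=\Omega_n(x^n)/\beta_n$. Since $\Phi\ge0$, we have $0\le e_{n+1}\le e_n-d_n/\beta_n$. Consequently,
$$\Psi(x^n)\le e_1,\qquad B_n\le\sqrt{e_1}\,\beta_n,\qquad\sum_{k\le n}d_k\le e_1\beta_n .$$
By (18), there is a constant $c''$ with $\sum_{k\le n}\lambda_k\ge cne^{-c''\beta_n}$.

The proof of (8) does not use the update of $\beta_n$, and it remains valid with $t_n=\lambda_n$ and $\varepsilon_n=0$. Thus, for $z\in C\cap\operatorname{dom}\Phi$,
$$2\sum_{k\le n}\lambda_k[\Omega_k(x^k)-\Phi(z)]\le\|x^1-z\|^2+\frac{3e_1}\sigma\beta_n .$$
Along a subsequence with $\beta_n=o(\ln n)$, the right-hand side is $o(\ln n)$, while the weights sum to at least $n^{1-o(1)}$. This forces $\liminf\Omega_k(x^k)\le\Phi(z)$. Taking the infimum over $z$ and using (19) proves (i).

For (ii) and (iii), we prove (21) for any integrand in **H_E** with the following two properties. First, $h'(u)\le u-1$ for all $u>0$. Second, there are numbers $\delta_n>0$ with
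$$\sum_n\delta_n\le1,\qquad h'(\delta_n)\ge-\frac{R\beta_n}4. \tag{22}$$

All iterates are continuous and positive on $[0,1]$. Put
$$m_n:=\min x^n,\qquad\rho_n:=\int_0^1x^n-\frac12,\qquad M_n:=\beta_n\rho_n .$$
Then $g^n=h'(x^n)+M_n$, $m_1=1$ and $\rho_1=R+\frac12$. We show by induction that $\rho_n\ge\rho_1-8$, which is (21).

Suppose this holds for all $k\le n$. For these $k$, we have $M_k\ge R\beta_k/2$ and $\max x^k\ge1\ge\delta_k$. By the intermediate value theorem, $x^k$ takes the value $\max\{m_k,\delta_k\}$ at some point $s_k$. At this point, (22) gives $g^k(s_k)\ge M_k/2$. Hence
$$0<m_{k+1}\le x^{k+1}(s_k)\le m_k+\delta_k-\tfrac12\lambda_kM_k .$$
Summing over $k\le n$, we obtain $\sum_{k\le n}\lambda_kM_k\le4$. On the other hand, $h'(u)\le u-1$ and $\beta_k\ge1$ give
$$\int_0^1g^k\le\rho_k+M_k\le2M_k .$$
Therefore $\rho_{n+1}\ge\rho_1-2\sum_{k\le n}\lambda_kM_k\ge\rho_1-8$, which completes the induction.

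In case (ii), $h'=\ln$, and we take $\delta_n=e^{-R\beta_n/4}$. Since $\beta_n\ge c\ln(n+1)$ for some $c>0$ and all $n$, condition (22) holds for large $R$. For $\beta_n=n$, it holds with $R=16$.

In case (iii), set $h(1)=0$, $h'(u)=u-1$ for $u\ge1$, and $h'(2^{-n})=-\beta_n$ for $n\geq1$. Interpolate $h'$ affinely between consecutive nodes, and extend $h$ to $0$ by its limit. This integrand is nonnegative, satisfies **H_E**, and has both properties with $\delta_n=2^{-n}$. □

There is no conflict with Theorem 4.1(ii), where $\beta_n$ eventually grows polynomially. In (DGS), the penalization slows down while the steps are small, for as long as the starting point requires. A prescribed sequence cannot adapt in this way.

## 5 Concluding Remarks

The question of restricted domains raised in [1] has a positive answer for essentially smooth functions and for the entropies in **H_E**, under the gap conditions of Theorem 2.1. Armijo steps suffice, with a safeguard in the entropy case, once the penalization parameter responds to them. For entropies this response is necessary: no prescribed nondecreasing unbounded sequence works for the whole class, and for the Boltzmann–Shannon entropy the threshold is logarithmic.

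Under **H_S** alone, our estimates are expressed in terms of $\beta_n$ and give no rate in terms of $n$. The extension to nonsmooth terms is proved only in finite dimension. We do not know whether it holds in Hilbert spaces when the domain of the nonsmooth part has empty relative interior.

## References

1. Peypouquet, J.: Coupling the gradient method with a general exterior penalization scheme for convex minimization. J. Optim. Theory Appl. **153**, 123–138 (2012)
2. Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**, 1315–1344 (2010)
3. Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods for constrained variational problems. SIAM J. Optim. **21**, 149–173 (2011)
4. Attouch, H., Cabot, A., Czarnecki, M.-O.: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. Trans. Am. Math. Soc. **370**, 755–790 (2018)
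5. Solodov, M.: An explicit descent method for bilevel convex optimization. J. Convex Anal. **14**, 227–237 (2007)
6. Latafat, P., Themelis, A., Villa, S., Patrinos, P.: On the convergence of proximal gradient methods for convex simple bilevel optimization. J. Optim. Theory Appl. **204** (2025)
7. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025)
8. Burachik, R., Graña Drummond, L.M., Iusem, A.N., Svaiter, B.F.: Full convergence of the steepest descent method with inexact line searches. Optimization **32**, 137–146 (1995)
9. Kiwiel, K.C., Murty, K.: Convergence of the steepest descent method for minimizing quasiconvex functions. J. Optim. Theory Appl. **89**, 221–226 (1996)
10. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward–backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
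11. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153–2181 (2017)
12. Sato, K.: Projected-gradient analysis for open-domain convex optimization under boundary blow-up: application to controllability scoring. arXiv:2607.23674 (2026)
13. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
14. Thompson, J.R.: Examples of non-convergence of conjugate descent algorithms with exact line-searches. Math. Program. **12**, 356–360 (1977)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
17. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
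18. Borwein, J.M., Lewis, A.S.: Duality relationships for entropy-like minimization problems. SIAM J. Control Optim. **29**, 325–338 (1991)
19. Borwein, J.M., Lewis, A.S.: Convergence of best entropy estimates. SIAM J. Optim. **1**, 191–205 (1991)
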